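\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calC}{\mathcal C}
\newcommand{\calS}{\mathcal S}
\newcommand{\oD}{\overline D}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Large deviations without a Skorokhod map]{Large deviations without a Skorokhod map: obliquely reflected diffusions and their Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

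\begin{abstract}
We determine the small-noise large deviations of obliquely reflected diffusions in bounded domains with corners, of their transition densities, and of the Schr\"odinger bridges built on them. The domain may be curved and non-convex, and the coefficients may vary. The reflection directions are only required to be completely-$\calS$, a condition that is necessary for existence already when the data are constant. The Skorokhod problem may then have many solutions, and we assume no uniqueness for the stochastic equation. We prove a parabolic Harnack inequality up to the corners, a large deviation principle on path space, and a Varadhan formula that is uniform on the closed domain after a normalization in the terminal point. Large deviation principles for the static and dynamic Schr\"odinger bridges follow. The local rate is a decay rate of the tangent reflected Brownian motion. We compute it on all faces and edges, and show that the limiting transport cost can be strictly larger than the one given by the Skorokhod problem, even for Brownian motion in a cube.
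\end{abstract}

\maketitle

\section{Introduction}

The \emph{Schr\"odinger bridge} (SB) problem asks for the law on path space that has given marginals $\mu$ and $\nu$ at times $0$ and $1$ and is closest in relative entropy to a reference process. If the reference has noise level $\eta$ and transition density $p_\eta$, the joint law of the endpoints solves the \emph{entropic optimal transport} problem
\[
 \inf_{\pi\in\Pi(\mu,\nu)}\int c_\eta\,d\pi+\eta\calH(\pi\,\|\,\mu\times\nu),\qquad c_\eta=-\eta\log p_\eta .
\]
The limit $\eta\downarrow0$ links this problem with optimal transport, as shown by Mikami \cite{Mik} and L\'eonard \cite{Leo}. Bernton, Ghosal and Nutz \cite{BGN} quantified the convergence by a \emph{large deviation principle} (LDP) for a fixed cost, and asked what happens for general reference measures. Kato \cite{Kato} obtained the LDP on path space for a Brownian reference.

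Nilsson and Nyquist \cite{NN} showed that the static LDP holds whenever $c_\eta$ converges uniformly, up to functions of one endpoint. They verified this for normally reflected Brownian motion in a bounded convex domain, a reference used in constrained control and generative modeling \cite{CH,Deng,HNNA}. They left open drifts, more complicated domains, and the dynamic problem. Their later work \cite{NN2} treats the dynamic problem for a class of diffusions without reflection.

The argument of \cite{NN} rests on the continuity of the Skorokhod map and on the symmetry of the Neumann heat kernel. Both are lost when the reflection is oblique and the domain has corners. Reflected Brownian motion in an orthant exists as a semimartingale exactly when its reflection matrix is completely-$\calS$ \cite{RW,TW}. Under this condition the Skorokhod problem can have several solutions \cite{BEK}, and pathwise uniqueness can fail for the stochastic equation \cite{BB}. To our knowledge, even the LDP for the reference process has only been published for smooth domains \cite{AO,Kob} or under conditions that make the Skorokhod problem well posed \cite{DI,Maj}; see also the review in \cite{LH}. A uniform lower bound for transition densities of small-noise constrained diffusions is given in \cite{BC}.

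In this paper we treat nondegenerate diffusions in bounded domains with transversal corners, under the completely-$\calS$ condition alone. Freezing the domain and the coefficients at a point $x$ gives a reflected Brownian motion $Z$ in the tangent cone. For $v$ tangent to all faces through $x$, we set
\[
 L(x,v)=-\lim_{t\to\infty}\frac1t\log \bQ_0(|Z_t-tv|<1),\qquad I(\varphi)=\int_0^1L(\varphi_t,\dot\varphi_t)\,dt,
\]
where $\bQ_0$ is the law of $Z$ started at $0$. Let $c(x,y)$ be the minimum of $I$ over paths from $x$ to $y$. Our results are the following.
\begin{itemize}
\item Every strong Markov family of solutions satisfies the LDP with rate $I$ (Theorem~\ref{thm:ldp}).
\item After subtracting a function of $y$, the costs $c_\eta(x,y)$ converge to $c(x,y)$ uniformly on the closed domain. For interior $y$ this gives Varadhan's formula \cite{Var} (Theorem~\ref{thm:var}).
\item The static and dynamic SBs satisfy full LDPs, with marginals that may reach the corners (Theorem~\ref{thm:sb}).
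\item On an edge, $L$ is given by one of two explicit formulas, according to the sign of a determinant. Only one of them is the action of the Skorokhod problem (Theorem~\ref{thm:edge}).
\end{itemize}

There are two main tools. The first is a parabolic Harnack inequality up to the corners, which replaces symmetry. Its proof adapts the iteration behind Carleson estimates \cite{CFMS}; see \cite{Lie} for Harnack inequalities for oblique derivative problems under a cone condition on the reflection field. The second is an argument that transfers exponential rates from the tangent process to the diffusion. Since the covariance and the reflection directions vary, Girsanov's theorem cannot do this. We use a Green function of $Z$ as a corrector, so that weak convergence on bounded microscopic time intervals suffices. The idea of defining local rates by subadditivity, or as convergence parameters, comes from the work of Dupuis and Ellis \cite{DE} and Ignatiouk-Robert \cite{IR} on lattice processes. That a corner can carry an extra cost was found for random walks in a quadrant in \cite{IMS}.

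Section~\ref{sec:prel} contains the setting and the results that we quote. The Harnack inequality is proved in Section~\ref{sec:harnack} and the LDP for the reference in Section~\ref{sec:ldp}. Section~\ref{sec:sb} treats the costs and the bridges. Section~\ref{sec:edge} computes $L$ and gives an example in the cube.

\section{Preliminaries}\label{sec:prel}

\subsection{Reflected diffusions in domains with corners}
Let $g_1,\dots,g_N\in C^2(\bR^d)$. We suppose that $D=\{g_i>0\text{ for all }i\}$ is bounded and connected, with closure $\oD=\{g_i\ge0\text{ for all }i\}$. Put $n_i=\nabla g_i$ and $K(x)=\{i:g_i(x)=0\}$. The reflection directions are continuous maps $\gamma_i:\oD\to\bR^d$, and the \emph{reflection matrix} at $x$ is
\[
 M(x)=\big(n_i(x)\cdot\gamma_j(x)\big)_{i,j\in K(x)} .
\]
A matrix is \emph{completely-$\calS$} if each principal submatrix $M'$ admits a vector $u>0$ with $M'u>0$, coordinatewise.

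\begin{assumption}\label{ass:data}
For each $x\in\oD$, the vectors $n_i(x)$, $i\in K(x)$, are linearly independent and $M(x)$ is completely-$\calS$. The maps $b:\bR^d\to\bR^d$ and $\sigma:\bR^d\to\bR^{d\times d}$ are $C^1$, and $\sigma$ is everywhere invertible.
\end{assumption}

Smooth domains, cubes and simplices are examples of such domains. The set $D$ is a Lipschitz domain, so any $x,y\in\oD$ are joined in $\oD$ by a path of length at most $C|x-y|$. Throughout, $C$ denotes a constant that depends only on the data above and may change from line to line. The reference dynamics are
\begin{equation}\label{eq:sde}
 dX_t=b(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t+\sum_i\gamma_i(X_t)\,d\Lambda^i_t,\qquad X_t\in\oD,
\end{equation}
where $\Lambda^i$ is continuous and nondecreasing, starts at $0$, and grows only when $g_i(X)=0$.

\begin{assumption}\label{ass:markov}
For each $\eta\in(0,1]$, $(\bP^\eta_x)_{x\in\oD}$ is a time-homogeneous strong Markov family of laws of weak solutions of \eqref{eq:sde}, with transition kernels $P^\eta_t$.
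\end{assumption}

Both assumptions are in force from now on. See \cite{CK} for the construction of such families by Markov selection. If there are several, any one may be chosen for each $\eta$. The occupation times formula, applied to $g_i(X)$, shows that $X$ spends zero time on $\partial D$.

Inside $D$, the backward and forward Kolmogorov equations can be written in divergence form with bounded coefficients. We use the interior parabolic Harnack inequality and the interior Gaussian bounds for such equations \cite{Aro,AS}.

\subsection{Tangent processes}
For $x\in\oD$, $\theta\in\bR^d$ and $\xi\in[0,\infty]^{K(x)}$, consider
\begin{equation}\label{eq:tan}
 Z_t=Z_0+\theta t+\sigma(x)W_t+\sum_{i\in K(x)}\gamma_i(x)\Lambda^i_t,\qquad n_i(x)\cdot Z_t+\xi_i\ge0,
\end{equation}
where $\Lambda^i$ grows only when the $i$th constraint is an equality. Taking $\xi_i=\infty$ deletes that constraint. The remaining coordinates $n_i(x)\cdot Z+\xi_i$ form a reflected Brownian motion in an orthant. We need four known facts.
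\begin{itemize}
\item[(F1)] From each starting point, \eqref{eq:tan} has a weak solution. It is unique in law and strong Markov \cite{TW,DW}.
\item[(F2)] Let $M$ be completely-$\calS$. Let $z=w+M\ell\ge0$, where all paths are continuous and $\ell_i$ is nondecreasing and grows only when $z_i=0$. On each interval, the oscillations of $z$ and $\ell$ are at most $C_M$ times that of $w$ \cite{BEK,DW}.
\item[(F3)] Almost surely, $d\Lambda^i$ does not charge the times at which two constraints in \eqref{eq:tan} are equalities \cite{RW}.
\item[(F4)] A reflected Brownian motion in a quadrant, whose reflection matrix $M$ has positive diagonal and determinant and whose drift is $-M\beta$ with $\beta>0$, is positive recurrent \cite{HR,EBY}; see also \cite{BDH}.
\end{itemize}
The \emph{tangent process} at $x$ is the case $\theta=b(x)$, $\xi=0$. We write $\bQ_z$ for its law from $z$, and for the corresponding expectation. It lives in the cone $T_x$ and is invariant under translations by $E_x$, where
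\begin{align*}
 T_x&=\{z:n_i(x)\cdot z\ge0,\ i\in K(x)\},&
 E_x&=\{v:n_i(x)\cdot v=0,\ i\in K(x)\}.
\end{align*}

A \emph{chart} at $x$ is a $C^2$ diffeomorphism $\Phi$ of $\bR^d$ such that $\Phi(x)=0$, $\nabla\Phi(x)=\mathrm{Id}$, $|\nabla\Phi-\mathrm{Id}|\le\frac12$, and $g_i=n_i(x)\cdot\Phi$ near $x$ for $i\in K(x)$. One is given by
\[
 \Phi(y)=y-x+\chi(y)\sum_{i\in K(x)}\big(g_i(y)-n_i(x)\cdot(y-x)\big)n_i^*,
\]
where $n_i(x)\cdot n_j^*=\delta_{ij}$ and $\chi$ is a cutoff at a small scale around $x$.

\subsection{Schr\"odinger bridges and large deviations}
Let $\calC_1=C([0,1]:\oD)$, with the uniform norm $\|\cdot\|$. Given probability measures $\mu,\nu$ on $\oD$, let $R_\eta=\int\bP^\eta_x\,\mu(dx)$. The \emph{dynamic SB} $\Pi_\eta$ minimizes the relative entropy $\calH(\cdot\,\|\,R_\eta)$ among laws on $\calC_1$ with marginals $\mu$ and $\nu$ at times $0$ and $1$. The \emph{static SB} $\pi_\eta$ is the law of $(X_0,X_1)$ under $\Pi_\eta$.

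For a continuous cost $c$, \emph{Kantorovich potentials} are continuous functions $f$ on $\spt\mu$ and $g$ on $\spt\nu$ such that $f(x)+g(y)\le c(x,y)$, with equality on the support of some coupling of $\mu$ and $\nu$. That coupling is then optimal, and equality holds on the support of every optimal coupling.

Finite measures $N_\eta$ satisfy the LDP with rate $J$ if
\[
 \liminf_{\eta\downarrow0}\eta\log N_\eta(G)\ge-\inf_GJ,\qquad \limsup_{\eta\downarrow0}\eta\log N_\eta(F)\le-\inf_FJ
\]
for all open $G$ and closed $F$. The rate is \emph{good} if its sublevel sets are compact. For an exponentially tight family, it suffices to prove matching bounds for small balls \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

\section{A Harnack inequality up to the corners}\label{sec:harnack}

The goal of this section is the following estimate, in which $x$ and $y$ may lie on the boundary.

\begin{theorem}\label{thm:harnack}
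There is $\eta_0>0$ such that, for $\eta\le\eta_0$, $s,t>0$, $x,y\in\oD$ and bounded Borel $f\ge0$,
\begin{equation}\label{eq:H}
 P^\eta_tf(x)\le\exp\Big\{C\Big(1+\frac st+\frac s\eta+\frac{|x-y|^2}{\eta s}\Big)\Big\}P^\eta_{t+s}f(y).
\end{equation}
\end{theorem}

\subsection{Estimates at small scales}

\begin{lemma}\label{lem:disp}
For $\eta\le1$, $x\in\oD$, $t>0$ and $r\ge Ct$,
\begin{equation}\label{eq:disp}
 \bP^\eta_x\Big(\sup_{s\le t}|X_s-x|\ge r\Big)\le Ce^{-r^2/(C\eta t)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_*\in\oD$. While $X$ is near $x_*$, only the faces in $K(x_*)$ are met. It\^o's formula gives
\[
 (g_i(X))_{i\in K(x_*)}=w+\int\Delta\,d\Lambda+M(x_*)\Lambda .
\]
Here $w$ has bounded drift and a martingale part with bracket at most $C\eta\,dt$. The matrix $\Delta$ is as small as we wish if the neighborhood of $x_*$ is small. Apply (F2) and absorb the term containing $\Delta$, which is possible because $\Lambda$ is monotone. On every interval spent in the neighborhood, we get
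\begin{equation}\label{eq:osc}
 \operatorname{osc}\Lambda\le C\operatorname{osc}w .
\end{equation}
By compactness, there are finitely many such neighborhoods and $r_0>0$ such that each set $B(x,2r_0)\cap\oD$ lies in one of them. For $r\le r_0$, the claim follows from \eqref{eq:sde}, \eqref{eq:osc} and the exponential martingale inequality. For larger $r$ it follows by increasing $C$, since $D$ is bounded.
\end{proof}

The next lemma is a version of the invariance principle of \cite{KW}.

\begin{lemma}\label{lem:blow}
Let $\Phi$ be a chart at $x$. Suppose that $x_n\to x$, $r_n\le\eta_n\to0$, $r_n/\eta_n\to\kappa$, and $g_i(x_n)/r_n\to\xi_i\in[0,\infty]$ for $i\in K(x)$. Under $\bP^{\eta_n}_{x_n}$, the process
\[
 Z^n_t=\big(\Phi(X_{r_n^2t/\eta_n})-\Phi(x_n)\big)/r_n
\]
converges in law to the solution of \eqref{eq:tan} with $Z_0=0$ and $\theta=\kappa b(x)$. The same limit, with $\kappa=1$, is obtained for $Z-z_n$ under $\bQ_{z_n}$ if $n_i(x)\cdot z_n\to\xi_i$.
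\end{lemma}

\begin{proof}
By \eqref{eq:disp}, $X_{r_n^2t/\eta_n}\to x$ in probability, locally uniformly in $t$. By It\^o's formula, the drift, dispersion and reflection directions of $Z^n$ therefore converge in the same sense to $\kappa b(x)$, $\sigma(x)$ and $\gamma_i(x)$. Let $W^n$ and $\Lambda^n$ be the rescaled noise and pushing processes. By \eqref{eq:osc}, the triples $(Z^n,W^n,\Lambda^n)$ are tight.

In any limit, $W$ is a Brownian motion for the joint filtration and \eqref{eq:tan} holds. The relations
\[
 \int 1\wedge\big(n_i(x)\cdot Z^n+g_i(x_n)/r_n\big)\,d\Lambda^{n,i}=0
\]
pass to the limit, so $\Lambda^i$ grows only on the $i$th face. Now (F1) identifies the limit. The last assertion has the same proof.
\end{proof}

\begin{lemma}\label{lem:escape}
There is $\eta_0>0$ such that each $\varepsilon>0$ admits $\beta\in(0,1)$ with the following property. Let $r\le\eta\le\eta_0$ and $x\in\oD$. Let $\tau$ be the first time $t$ at which $\dist(X_t,\partial D)\ge\beta r$, or $|X_t-x|=r$, or $t=r^2/\eta$. Then
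\[
 \bP^\eta_x\big(\dist(X_\tau,\partial D)<\beta r\big)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
We claim that there are $p,\eta_0>0$ such that, for all $x$ and $r\le\eta\le\eta_0$, the process reaches distance $pr$ from $\partial D$ by time $r^2/\eta$ with probability at least $\frac12$. Otherwise, take counterexamples with $p_n,\eta_n\to0$, and a subsequence to which Lemma~\ref{lem:blow} applies. The limit process spends zero time on its boundary. So for some $p'>0$, the open event that $\min_i(n_i(x)\cdot Z_t+\xi_i)>p'$ for some $t\le1$ has probability greater than $\frac12$. This contradicts the portmanteau theorem.

Choose $n$ with $2^{-n}\le\varepsilon/2$, and apply the claim $n$ times at the scale $\beta r/p$. Distance $\beta r$ is reached by time $n\beta^2r^2/(p^2\eta)$, except with probability $\varepsilon/2$. For small $\beta$ this time is less than $r^2/\eta$, and by \eqref{eq:disp} the probability of leaving $B(x,r)$ before it is at most $\varepsilon/2$.
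\end{proof}

\subsection{Proof of the Harnack inequality}
Call a bounded Borel function $u\ge0$ on $\bR\times\oD$ \emph{caloric} in a relatively open set $O$ if $u(t,x)=\bE^\eta_xu(t-\tau,X_\tau)$ whenever $\tau$ is a stopping time up to which $(t-s,X_s)$ stays in a compact subset of $O$. By the strong Markov property,
\begin{equation}\label{eq:zero}
 u(t,x)=P^\eta_tf(x)\mathbf 1_{\{t>0\}}\quad\text{is caloric outside }\{0\}\times\spt f .
\end{equation}
Away from $\partial D$, a caloric function solves the backward Kolmogorov equation.

\begin{lemma}\label{lem:local}
There is a constant $A_0$ with the following property. If $r\le\eta\le\eta_0$ and $u$ is caloric in $\{|t-t_0|<2r^2/\eta\}\times(B(x,A_0r)\cap\oD)$, then
\[
 u(t_0,x)\le Cu(t_0+r^2/\eta,y)\qquad\text{for all }y\in\oD\text{ with }|y-x|\le r .
\]
\end{lemma}

\begin{proof}
Measure space in units of $r$ and time in units of $r^2/\eta$, and let $t_0=0$. The ellipticity constants and the bounds on the coefficients are then uniform in $r$ and $\eta$. After decreasing $\eta_0$, so is the Lipschitz character of $D$ at unit scale.

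Choose $x_*\in B(x,1)\cap D$ with $\dist(x_*,\partial D)\ge1/C$, and put $U=u(\frac12,x_*)$. Let $\varrho\le\frac12$, and let $z\in B(x,2)\cap D$ satisfy $\dist(z,\partial D)\ge\varrho$. Then $z$ is joined to $x_*$, inside a ball $B(x,A_0)$, by a Harnack chain of at most $C\log(1/\varrho)$ interior balls, with boundedly many of each dyadic size. Shrinking the balls by a fixed factor, we may assume that their squared radii sum to less than $\frac18$. Apply the interior Harnack inequality along the chain, spending the remaining time near $x_*$. For a constant $q$, this gives
\begin{equation}\label{eq:chain}
\begin{aligned}
 u(t,z)&\le C\varrho^{-q}U&&\text{for }-1\le t\le0,\\
 U&\le C\varrho^{-q}u(t,z)&&\text{for }\tfrac34\le t\le1 .
\end{aligned}
\end{equation}

Take $\beta$ from Lemma~\ref{lem:escape} with $\varepsilon=2^{-q-1}$. For $j\ge0$, let $S_j$ be the supremum of $u$ over
\[
 O_j=\{(t,z):-1+2^{-j}\le t\le0,\ |z-x|\le1-2^{-j}\}.
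\]
Start from $(t,z)\in O_j$ and use the stopping time of Lemma~\ref{lem:escape} at scale $2^{-j-1}$. Then $(t-\tau,X_\tau)\in O_{j+1}$, so \eqref{eq:chain} gives
\[
 S_j\le C(\beta2^{-j-1})^{-q}U+2^{-q-1}S_{j+1}.
\]
As $u$ is bounded, iteration yields $u(0,x)=S_0\le CU$.

Finally, start from $(1,y)$ and use the stopping time at scale $\frac12$. Then $\tau\le\frac14$, and $\dist(X_\tau,\partial D)\ge\beta/2$ with probability at least $\frac12$. The second line of \eqref{eq:chain} gives $U\le Cu(1,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
Let $n=\lceil C(1+s/t+s/\eta+|x-y|^2/(\eta s))\rceil$ and $r^2=\eta s/n$. If $C$ is large, then $r\le\eta$, $2r^2/\eta\le t$, and $x$ is joined to $y$ in $\oD$ by $n$ steps of length at most $r$. Apply Lemma~\ref{lem:local} $n$ times.
\end{proof}

\begin{corollary}\label{cor:steer}
For $\eta\le\eta_0$, $s\ge\eta$ and $x,y\in\oD$,
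\begin{equation}\label{eq:steer}
 \bP^\eta_x(|X_s-y|<\eta)\ge\exp\Big\{-\frac C\eta\Big(s+\frac{|x-y|^2}s\Big)\Big\}.
\end{equation}
Moreover, \eqref{eq:H}, \eqref{eq:disp} and \eqref{eq:steer} hold with $\eta=1$ for every tangent process, also if some of its constraints are deleted.
\end{corollary}

\begin{proof}
By \eqref{eq:disp}, $\bP^\eta_y(|X_t-y|<\eta)\ge\frac12$ for $t=\eta/C\le\eta/2$. Then \eqref{eq:H} gives \eqref{eq:steer}.

For the tangent process at $x$, choose $z_*$ with $n_i(x)\cdot z_*=1$ for the deleted constraints and $n_i(x)\cdot z_*=0$ for the others. Apply Lemma~\ref{lem:blow} with $r=\eta$ and starting points $\Phi^{-1}(\eta z+\sqrt\eta z_*)$. Then \eqref{eq:disp} passes to the limit. So does \eqref{eq:H} for continuous $f$, and hence for Borel $f$. These two imply \eqref{eq:steer} as before.
\end{proof}

\subsection{Dependence on the terminal point}
Transition densities may vanish or blow up at a corner. The next result shows that they all do so in the same way. Define
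\[
 m_\eta=\int_DP^\eta_{4\eta}(z,\cdot)\,dz .
\]

\begin{proposition}\label{prop:m}
Let $\eta\le\eta_0$, $z\in\oD$, and let $F\subseteq\oD$ be Borel.
\begin{enumerate}
\item[(a)] If $t\ge\eta$ or $\dist(z,F)\ge(A_0+1)\eta$, then $P^\eta_t(z,F)\le C\eta^{-d}m_\eta(F)$.
\item[(b)] If $t\ge4\eta$ and $F\subseteq B(z,\varrho)$, then $P^\eta_t(z,F)\ge e^{-C(t+\varrho^2/t)/\eta}m_\eta(F)$.
\item[(c)] The measure $m_\eta$ has a Lebesgue density $\rho_\eta$, and $1/C\le\rho_\eta\le C\eta^{-d}$ where $\dist(\cdot,\partial D)>4\eta$. On all of $D$ we have $\rho_\eta\ge C_\eta^{-1}\dist(\cdot,\partial D)^{q_\eta}$, for some constants $C_\eta,q_\eta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By partitioning $F$, we may assume that $F\subseteq B(y,\eta)$ with $y\in F$. Put $m=P^\eta_{3\eta}(y,F)$.

Suppose that $|z-y|=(A_0+1)\eta$ and $t\le\eta$. By \eqref{eq:zero}, Lemma~\ref{lem:local} applies at $(t,z)$ with $r=\eta$, however small $t$ is. Together with \eqref{eq:H}, it gives
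\[
 P^\eta_t(z,F)\le CP^\eta_{t+\eta}(z,F)\le Cm .
\]
Stopping on this sphere extends the bound $P^\eta_t(z,F)\le Cm$ to $|z-y|\ge(A_0+1)\eta$. For the remaining $z$, it holds at $t=\eta$ by \eqref{eq:H}. By the Markov property it then holds for all $z$ and all $t\ge\eta$. In particular $m_\eta(F)\le Cm$.

Conversely, for $t\ge4\eta$, \eqref{eq:H} gives
\[
 P^\eta_t(z,F)\ge e^{-C(t+|z-y|^2/t)/\eta}m .
\]
This proves (b). Taking $t=4\eta$ and integrating over $z\in B(y,\eta)\cap D$, we get $m\le C\eta^{-d}m_\eta(F)$. This proves (a).

For (c), suppose that $G=B(y,3\eta)\subseteq D$. The interior lower bound for the kernel killed outside $G$ gives $m_\eta(F)\ge|F|/C$. For the upper bound, let $\tau_0=0$, and let $\tau_{j+1}$ be the first return to $\overline B(y,2\eta)$ after the first exit from $G$ following $\tau_j$. Decompose according to the last $\tau_j$ before time $3\eta$. The Gaussian upper bound for the killed kernel gives
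\[
 m\le C\eta^{-d}|F|\sum_j\bP^\eta_y(\tau_j\le3\eta).
\]
The sum is bounded, since by \eqref{eq:disp} each crossing takes time at least $\eta/C$ with conditional probability at least $\frac12$. The same argument with smaller balls gives absolute continuity throughout $D$. Also $m_\eta(\partial D)=0$, by (b) and because $X$ spends zero time on $\partial D$.

Finally, the kernel killed outside $D$ is a positive solution of the forward equation. Harnack chains as in \eqref{eq:chain} bound it below by a multiple of a power of the distance to $\partial D$.
\end{proof}

\section{LDP for the reference process}\label{sec:ldp}

If $\varphi\in\calC_1$ is differentiable at $t\in(0,1)$, then $\dot\varphi_t\in E_{\varphi_t}$, because $g_i\circ\varphi$ has a minimum at $t$ for each $i\in K(\varphi_t)$. The local rate is therefore only needed for tangential velocities.

\begin{theorem}\label{thm:ldp}
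For $x\in\oD$ and $v\in E_x$, the limit
\begin{equation}\label{eq:L}
 L(x,v)=-\lim_{t\to\infty}\frac1t\log\bQ_0(|Z_t-tv|<1)
\end{equation}
exists, where $Z$ is the tangent process at $x$. Set $I(\varphi)=\int_0^1L(\varphi_t,\dot\varphi_t)\,dt$ if $\varphi$ is absolutely continuous, and $I(\varphi)=\infty$ otherwise. Then $I$ is a good rate function on $\calC_1$. For every $\varphi\in\calC_1$,
\begin{equation}\label{eq:upper}
 \lim_{\delta\downarrow0}\limsup_{\eta\downarrow0}\eta\log\sup_x\bP^\eta_x(\|X-\varphi\|<\delta)\le-I(\varphi),
\end{equation}
and for every $\delta>0$ and $x_\eta\to\varphi_0$,
\begin{equation}\label{eq:lower}
 \liminf_{\eta\downarrow0}\eta\log\bP^\eta_{x_\eta}(\|X-\varphi\|<\delta)\ge-I(\varphi).
\end{equation}
If $x_\eta\to x$, then $\bP^\eta_{x_\eta}$ satisfies the LDP with rate $I$ on $\{\varphi_0=x\}$ and $\infty$ elsewhere. The same statements hold on any finite time interval.
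\end{theorem}

In the next three lemmas we fix $x$, a chart $\Phi$ at $x$, and $v\in E_x$. Write $B=B(0,1)$. The process $Z_t-tv$ is a Markov process in $T_x$. Let $Q_t$ be its kernel, and put
\[
 \alpha_v(t)=\inf_{z\in\overline B\cap T_x}Q_t(z,B).
\]

\begin{lemma}\label{lem:corrector}
The limit \eqref{eq:L} exists and equals $-\lim t^{-1}\log\alpha_v(t)$. The function $L$ is Borel, is convex in $v$, and satisfies
\begin{equation}\label{eq:growth}
 |v|^2/C-C\le L(x,v)\le C(1+|v|^2).
\end{equation}
For each $\lambda<L(x,v)$ there are $A<\infty$ and an $A$-Lipschitz function $V$ on $\bR^d$ such that
\begin{equation}\label{eq:corrector}
 Q_Te^V\le e^{A-\lambda T}e^V\quad\text{on }T_x,\qquad\text{for all }T>0 .
\end{equation}
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:steer} and translation invariance along $v$, there is $C_v$ such that
\begin{equation}\label{eq:moving}
 Q_t(z,B)\le e^{C_vs}Q_{t+s}(z',B)\qquad\text{for }t\ge1,\ s\ge1\vee|z-z'| .
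\end{equation}
The function $\alpha_v$ is supermultiplicative, and it is bounded below on $[1,2]$ by \eqref{eq:steer}. Hence $t^{-1}\log\alpha_v(t)$ converges. By \eqref{eq:moving},
\[
 \alpha_v(t)\le Q_t(0,B)\le e^{C_v}\alpha_v(t+1),
\]
which gives \eqref{eq:L}. The bounds \eqref{eq:growth} follow from \eqref{eq:disp} and \eqref{eq:steer}. If $(s+t)v=sv_1+tv_2$ with $v_1,v_2\in E_x$, then $\alpha_v(s+t)\ge\alpha_{v_1}(s)\alpha_{v_2}(t)$, which gives convexity. On each set $\{x:K(x)=K\}$, the law $\bQ_0$ is weakly continuous in $x$, by the argument of Lemma~\ref{lem:blow}. So $L$ is Borel.

For the last claim, consider the Green function
\[
 G(z)=\int_1^\infty e^{\lambda t}Q_t(z,B)\,dt .
\]
We have $0<G(0)<\infty$ because $\lambda<L(x,v)$, and $Q_TG\le e^{-\lambda T}G$. By \eqref{eq:moving}, there is $A$ such that
\[
 |\log G(z)-\log G(z')|\le A(1+|z-z'|)\qquad\text{on }T_x .
\]
The function $V(z)=\inf_{z'\in T_x}\{\log G(z')+A|z-z'|\}$ is $A$-Lipschitz. It satisfies $\log G-A\le V\le\log G$ on $T_x$, and \eqref{eq:corrector} follows.
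\end{proof}

We now transfer these estimates to the diffusion, over one time block of length $\eta T$. It matters that $A$ does not depend on $T$.

\begin{lemma}\label{lem:block}
Given $\lambda$, $A$, $V$ as above and $T\ge1$, there is $\varrho>0$ with the following property. Let $\eta<\varrho$, $y\in B(x,\varrho)\cap\oD$ and $w\in E_x$, and put
\[
 z=\Phi(y)/\eta-w,\qquad\zeta=\Phi(X_{\eta T})/\eta-w-Tv .
\]
Then $\bE^\eta_ye^{V(\zeta)-V(z)}\le2e^{A-\lambda T}$. If $|z|\le1$, then also $\bP^\eta_y(|\zeta|<1)\ge\frac12\alpha_v(T)$.
\end{lemma}

\begin{proof}
Suppose that the first bound fails along $\eta_n\to0$, $y_n\to x$ and $w_n\in E_x$. Then $z_n\in T_x$ and $n_i(x)\cdot z_n=g_i(y_n)/\eta_n$ for large $n$. Along a subsequence, these numbers converge in $[0,\infty]$, and the $A$-Lipschitz functions $V(z_n+\cdot)-V(z_n)$ converge locally uniformly.

By Lemma~\ref{lem:blow}, $\zeta_n-z_n$ has the same limit in law as $Z_T-Tv-z_n$ under $\bQ_{z_n}$. By \eqref{eq:disp}, both sequences have uniformly Gaussian tails. Therefore $\bE^{\eta_n}_{y_n}e^{V(\zeta_n)-V(z_n)}$ and $e^{-V(z_n)}Q_Te^V(z_n)$ have the same limit. This contradicts \eqref{eq:corrector}.

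If the second bound fails along such sequences, we may assume that $z_n\to z\in\overline B\cap T_x$. The law of $\zeta_n$ then converges to $Q_T(z,\cdot)$. Since $B$ is open, this contradicts the definition of $\alpha_v(T)$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $y_h\in\oD$ satisfy $(y_h-x)/h\to v$ as $h\downarrow0$. Define
\begin{align*}
 a^-(h)&=\liminf_{\eta\downarrow0}-\eta\log\sup_{|x'-x|\le h^2}\bP^\eta_{x'}(|X_h-y_h|\le h^2),\\
 a^+(h)&=\limsup_{\eta\downarrow0}-\eta\log\bP^\eta_x(|X_h-y_h|<\eta).
\end{align*}
Then $a^\pm(h)/h\to L(x,v)$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
Clearly $a^-\le a^+$. Fix $\lambda$, $T$ and $\varrho$ as in Lemma~\ref{lem:block}, and put $\zeta_j=\Phi(X_{j\eta T})/\eta-jTv$.

Let $n=\lfloor h/(\eta T)\rfloor$. Iterating the first bound of Lemma~\ref{lem:block}, with $w=jTv$, gives
\[
 \bE^\eta_{x'}\big[e^{V(\zeta_n)-V(\zeta_0)};\ X_{j\eta T}\in B(x,\varrho)\text{ for all }j<n\big]\le(2e^{A-\lambda T})^n .
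\]
Suppose that $|x'-x|$, $|X_h-y_h|$ and $|X_h-X_{n\eta T}|$ are all at most $h^2$. Since $\Phi(y_h)=hv+o(h)$, we then have $\eta|\zeta_n-\zeta_0|\le o(h)+O(\eta)$. By \eqref{eq:disp}, for small $h$, the probability of leaving $B(x,\varrho)$ before time $h$ is at most $Ce^{-\varrho^2/(C\eta h)}$. The event $|X_h-X_{n\eta T}|>h^2$ has superexponentially small probability. As $V$ is Lipschitz, Markov's inequality gives
\[
 \liminf_{h\downarrow0}a^-(h)/h\ge\lambda-(A+\log2)/T .
\]
Let $T\to\infty$, and then $\lambda\uparrow L(x,v)$.

For the other bound, take $\varepsilon\in(0,1)$ and $n=\lfloor(1-\varepsilon)h/(\eta T)\rfloor$. If $h$ and $\eta$ are small and $j\le n$, then $|\zeta_j|<1$ implies $X_{j\eta T}\in B(x,\varrho)$. The second bound of Lemma~\ref{lem:block} therefore gives
\[
 \bP^\eta_x(|\zeta_n|<1)\ge(\alpha_v(T)/2)^n .
\]
On this event, $|X_{n\eta T}-y_h|\le\varepsilon h|v|+o(h)+O(\eta)$. We use \eqref{eq:steer} for the remaining time $\varepsilon h+O(\eta)$, and obtain
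\[
 \limsup_{h\downarrow0}a^+(h)/h\le-T^{-1}\log(\alpha_v(T)/2)+C\varepsilon(1+|v|^2).
\]
Let $\varepsilon\downarrow0$ and $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
For finitely many non-overlapping intervals $[t_j,t_j+h_j]$, the Markov property gives
\begin{equation}\label{eq:product}
 \sup_x\bP^\eta_x(\|X-\varphi\|<\delta)\le\prod_j\sup_{|x'-\varphi_{t_j}|<\delta}\bP^\eta_{x'}(|X_{h_j}-\varphi_{t_j+h_j}|<\delta).
\end{equation}
By \eqref{eq:disp}, the left side of \eqref{eq:upper} is thus at most $C-C^{-1}\sum_j|\varphi_{t_j+h_j}-\varphi_{t_j}|^2/h_j$. If $\varphi\notin H^1$, these sums are unbounded, and $I(\varphi)=\infty$ by \eqref{eq:growth}. Both \eqref{eq:upper} and \eqref{eq:lower} then hold.

Let $\varphi\in H^1$ and $\varepsilon>0$. The function $\ell(t)=L(\varphi_t,\dot\varphi_t)$ is integrable. Apply Lemma~\ref{lem:rate} with $x=\varphi_t$ and $y_h=\varphi_{t+h}$. For almost every $t\in(0,1)$ and all sufficiently small $h$,
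\begin{equation}\label{eq:good}
 \Big|a^\pm(h)-\int_t^{t+h}\ell\Big|\le\varepsilon h .
\end{equation}
By Vitali's covering theorem, finitely many disjoint intervals in $(0,1)$ with this property, each of length at most $\varepsilon$, cover $[0,1]$ up to a set $F$ with $\int_F(1+|\dot\varphi|^2)\le\varepsilon$. Using these intervals in \eqref{eq:product} bounds the left side of \eqref{eq:upper} by $-I(\varphi)+C\varepsilon$. This proves \eqref{eq:upper}.

The selected intervals and the gaps between them form a partition $0=s_0<\dots<s_n=1$ of mesh at most $\varepsilon$, which begins with a gap. Consider the event
\[
 \Omega_\eta=\{|X_{s_j+j\eta}-\varphi_{s_j}|<\eta\text{ for }j=1,\dots,n\}.
\]
On a selected interval we use \eqref{eq:good}. By \eqref{eq:H} with $s=\eta$, moving the starting point by less than $\eta$ and adding time $\eta$ loses only a constant factor. On a gap we use \eqref{eq:steer}, and the cost is at most $C\int(1+|\dot\varphi|^2)$ over that gap. Hence
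\[
 \liminf_{\eta\downarrow0}\eta\log\bP^\eta_{x_\eta}(\Omega_\eta)\ge-I(\varphi)-C\varepsilon .
\]
For small $\varepsilon$ and $\eta$, the event $\Omega_\eta$ implies $\|X-\varphi\|<\delta$ unless $X$ moves by $\delta/2$ during one of the $n$ steps. That has probability at most $nCe^{-\delta^2/(C\varepsilon\eta)}$, which is negligible when $\varepsilon$ is small. This proves \eqref{eq:lower}.

A ball around $\varphi$ contains balls around all nearby paths, so \eqref{eq:upper} and \eqref{eq:lower} show that $I$ is lower semicontinuous. By \eqref{eq:growth} it is good. Finally, consider the compact set of paths that oscillate by at most $a2^{-k/4}$ on each dyadic interval of length $2^{-k}$, for all $k$. By \eqref{eq:disp}, for large $a$ its complement has probability at most $\sum_k2^kC\exp\{-a^22^{k/2}/(C\eta)\}$. This gives exponential tightness, uniformly in the starting point, and the LDP follows.
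\end{proof}

\section{Uniform convergence of the costs and LDP for the bridges}\label{sec:sb}

Define the limiting cost by
\[
 c(x,y)=\min\{I(\varphi):\varphi_0=x,\ \varphi_1=y\}.
\]
By Proposition~\ref{prop:m}, for small $\eta$ the measure $P^\eta_1(x,\cdot)$ has a jointly measurable density $k_\eta(x,\cdot)$ with respect to $m_\eta$. Its Lebesgue density is $p_\eta(x,y)=k_\eta(x,y)\rho_\eta(y)$. The main results of the paper are the next two theorems.

\begin{theorem}\label{thm:var}
The cost $c$ is continuous. For suitable versions of the densities,
\begin{equation}\label{eq:uniform}
 \lim_{\eta\downarrow0}\ \sup_{x,y\in\oD}\Big|-\eta\log\frac{p_\eta(x,y)}{\rho_\eta(y)}-c(x,y)\Big|=0 .
\end{equation}
In particular, $-\eta\log p_\eta\to c$ uniformly on compact subsets of $\oD\times D$.

Moreover, let $x_\eta\to x$, and let $F_\eta\subseteq\oD$ be sets of positive Lebesgue measure that shrink to $y$. Then $\bP^\eta_{x_\eta}(\,\cdot\mid X_1\in F_\eta)$ satisfies the LDP with rate $I-c(x,y)$ on paths from $x$ to $y$, and $\infty$ elsewhere.
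\end{theorem}

\begin{theorem}\label{thm:sb}
Let $\mu,\nu$ be probability measures on $\oD$, and let $\nu$ have finite differential entropy. Suppose that the Kantorovich potentials $(f,g)$ for $c$ are unique up to an additive constant. This holds whenever $\spt\mu$ is the closure of a connected open set. Then the dynamic SBs $\Pi_\eta$ exist for small $\eta$ and satisfy the LDP on $\calC_1$ with the good rate function
\[
 J(\varphi)=\begin{cases}I(\varphi)-f(\varphi_0)-g(\varphi_1),&\varphi_0\in\spt\mu,\ \varphi_1\in\spt\nu,\\ \infty,&\text{otherwise.}\end{cases}
\]
The static SBs $\pi_\eta$ satisfy the LDP with rate $c(x,y)-f(x)-g(y)$ on $\spt\mu\times\spt\nu$, and $\infty$ elsewhere.

Without the uniqueness assumption, every sequence $\eta\downarrow0$ has a subsequence along which these LDPs hold for some Kantorovich potentials. All cluster points of $\pi_\eta$ are optimal plans for $c$.
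\end{theorem}

\begin{remark}
The factor $\rho_\eta$ cannot be dropped from \eqref{eq:uniform}. For fixed $\eta$, Proposition~\ref{prop:m} shows that $m_\eta$ is comparable with any invariant probability measure. In a polygon, the invariant density of reflected Brownian motion can vanish or blow up at a corner \cite{HLS}. The costs $c_\eta$ are then unbounded.
\end{remark}

Both theorems follow from an LDP in which the two endpoints are weighted. The terminal weight may be arbitrarily rough.

\begin{proposition}\label{prop:pinned}
Let $\mu_\eta$ and $\nu_\eta\ll m_\eta$ be probability measures on $\oD$. Suppose that, along a sequence $\eta\downarrow0$, they satisfy LDPs with good rates $J_0$ and $J_1$. Then the measures
\[
 N_\eta=\frac{d\nu_\eta}{dm_\eta}(X_1)\int\bP^\eta_x\,\mu_\eta(dx)
\]
satisfy the LDP along that sequence, with rate $J_0(\varphi_0)+I(\varphi)+J_1(\varphi_1)$.
\end{proposition}

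\begin{proof}
\emph{The end of the path.} Fix $s\in(0,1)$ and $r\ge Cs$. We claim that, for small $\eta$,
\begin{equation}\label{eq:tail}
 N_\eta\Big(\sup_{1-s\le t\le1}|X_t-X_1|\ge4r\Big)\le C\eta^{-d}e^{-r^2/(C\eta s)} .
\end{equation}
Partition $\oD$ into Borel sets $F$, each contained in a ball $B(y,r)$. Suppose that the event in \eqref{eq:tail} occurs and $X_1\in F$. Then after time $1-s$ the path first reaches $\{|\cdot-y|\ge3r\}$, and afterwards reaches $\{|\cdot-y|=2r\}$ at a stopping time $\tau\le1$. By \eqref{eq:disp}, $\bP^\eta_x(\tau\le1)\le Ce^{-r^2/(C\eta s)}$. Since $\dist(X_\tau,F)\ge r$, Proposition~\ref{prop:m}(a) bounds the conditional expectation at $\tau$ of $(\mathbf 1_F\,d\nu_\eta/dm_\eta)(X_1)$ by $C\eta^{-d}\nu_\eta(F)$. Summing over $F$ proves \eqref{eq:tail}.

\emph{Exponential tightness.} By Proposition~\ref{prop:m}(a), on events determined by time $1-s$, the measure $N_\eta$ is at most $C\eta^{-d}\int\bP^\eta_x\,\mu_\eta(dx)$. Combine this with \eqref{eq:tail} and the exponential tightness of the reference. For all $a,r>0$ we obtain a compact set such that the paths at distance more than $8r$ from it have $N_\eta$-mass at most $e^{-a/\eta}$ for small $\eta$. For a sequence of measures on a Polish space, this implies exponential tightness \cite[Chapter 3]{FK}.

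\emph{Upper bound for balls.} By Proposition~\ref{prop:m}(a), $N_\eta(\|X-\varphi\|<\delta)$ is at most
\[
 \mu_\eta(B(\varphi_0,\delta))\,\sup_x\bP^\eta_x\Big(\sup_{t\le1-s}|X_t-\varphi_t|<\delta\Big)\,C\eta^{-d}\,\nu_\eta(B(\varphi_1,\delta)).
\]
Apply \eqref{eq:upper} on $[0,1-s]$, and then let $s\downarrow0$. By \eqref{eq:growth} and monotone convergence, the action on $[0,1-s]$ increases to $I(\varphi)$.

\emph{Lower bound for balls.} We may assume that the rate of $\varphi$ is finite. Put $\varrho=2s+|\varphi_1-\varphi_{1-s}|$, and note that $\varrho^2/s\to0$ as $s\downarrow0$ because $\varphi\in H^1$. Let
\[
 \Omega=\Big\{\sup_{t\le1-s}|X_t-\varphi_t|<s\Big\}.
\]
By Proposition~\ref{prop:m}(b),
\[
 N_\eta(\Omega,\ |X_1-\varphi_1|<s)\ge e^{-C(s+\varrho^2/s)/\eta}\,\nu_\eta(B(\varphi_1,s))\int\bP^\eta_x(\Omega)\,\mu_\eta(dx).
\]
Restrict the integral to balls around $\varphi_0$ whose radii tend to $0$ sufficiently slowly, and use \eqref{eq:lower}. The exponential decay rate of the right side is then at most
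\[
 J_0(\varphi_0)+I(\varphi)+J_1(\varphi_1)+C(s+\varrho^2/s).
\]
For small $s$, the event on the left implies $\|X-\varphi\|<\delta$, except on the event in \eqref{eq:tail} with $r=\delta/8$. The latter is negligible for small $s$. Let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The cost is bounded by \eqref{eq:growth}. Since $I$ is good, the minimum is attained and $c$ is lower semicontinuous. Let $\varphi$ be optimal for $(x,y)$. Replace it on $[0,s]$ by a short constant-speed path from $x'$ to $\varphi_s$, and on $[1-s,1]$ by one from $\varphi_{1-s}$ to $y'$. By \eqref{eq:growth},
\[
 \limsup_{(x',y')\to(x,y)}c(x',y')\le c(x,y)+C\int_{[0,s]\cup[1-s,1]}(1+|\dot\varphi|^2).
\]
Letting $s\downarrow0$ shows that $c$ is continuous.

Apply Proposition~\ref{prop:pinned} with $\mu_\eta=\delta_{x_\eta}$ and $\nu_\eta=m_\eta(\cdot\cap F_\eta)/m_\eta(F_\eta)$. For the total mass, it gives
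\begin{equation}\label{eq:mass}
 -\eta\log\frac{P^\eta_1(x_\eta,F_\eta)}{m_\eta(F_\eta)}\to c(x,y).
\end{equation}
Normalizing $N_\eta$ proves the LDP for the conditioned process.

Suppose that $\sup_x\|\eta\log k_\eta(x,\cdot)+c(x,\cdot)\|_{L^\infty(m_\eta)}$ does not tend to $0$. Then, along a sequence, there are $x_\eta\to x$ and sets $F_\eta$ of positive measure shrinking to a point, on which $\eta\log k_\eta(x_\eta,\cdot)+c(x_\eta,\cdot)$ has one sign and stays away from $0$. This contradicts \eqref{eq:mass}. Truncating $k_\eta(x,\cdot)$ on null sets gives \eqref{eq:uniform}. The interior statement follows from Proposition~\ref{prop:m}(c).
\end{proof}

Given \eqref{eq:uniform} and uniqueness of the potentials, the static LDP can also be deduced from \cite{NN}. To reach path space we use convergence of the Schr\"odinger potentials, as in \cite{NW,Kato}.

\begin{proof}[Proof of Theorem~\ref{thm:sb}]
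Since $\log k_\eta$ is bounded, the Schr\"odinger system
\begin{align*}
 e^{-f_\eta(x)/\eta}&=\int e^{g_\eta(y)/\eta}k_\eta(x,y)\,\nu(dy),\\
 e^{-g_\eta(y)/\eta}&=\int e^{f_\eta(x)/\eta}k_\eta(x,y)\,\mu(dx)
\end{align*}
has a bounded solution on $\oD$ \cite[Section 4]{Nutz}. Let $N_\eta$ be as in Proposition~\ref{prop:pinned}, with $\mu_\eta=\mu$ and $\nu_\eta=\nu$. The rates $J_0$ and $J_1$ are $0$ on the supports and $\infty$ elsewhere. The law
\[
 \Pi_\eta=e^{(f_\eta(X_0)+g_\eta(X_1))/\eta}N_\eta
\]
has marginals $\mu$ and $\nu$. For any $\Pi$ with these marginals,
\[
 \calH(\Pi\,\|\,R_\eta)=\calH(\Pi\,\|\,\Pi_\eta)+\frac1\eta\Big(\int f_\eta\,d\mu+\int g_\eta\,d\nu\Big)+\int\log\frac{d\nu}{dm_\eta}\,d\nu .
\]
The last term is finite by Proposition~\ref{prop:m}(c). Indeed, $\dist(\cdot,\partial D)^{-1/2}$ is Lebesgue integrable on $D$, so the entropy inequality makes $\log\dist(\cdot,\partial D)$ integrable under $\nu$. Hence $\Pi_\eta$ is the unique SB.

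Normalize $f_\eta$ to vanish at a fixed point. By \eqref{eq:uniform}, $f_\eta$ and $g_\eta$ are within $o(1)$ of functions that have the modulus of continuity of $c$. Along a subsequence, they therefore converge uniformly to continuous functions $f$ and $g$. Proposition~\ref{prop:pinned} and Varadhan's lemma give the LDP for $\Pi_\eta$ with rate $J$. The contraction principle gives the LDP for $\pi_\eta$.

The static rate is nonnegative, because $\pi_\eta$ is a probability measure, and it vanishes on the support of every cluster point of $\pi_\eta$. So $(f,g)$ are Kantorovich potentials and the cluster points are optimal. If the potentials are unique, $J$ does not depend on the subsequence and the full LDPs follow.

It remains to prove uniqueness when $\spt\mu=\overline U$, with $U\subseteq D$ open and connected. Fix an optimal plan. For $x\in U$, choose $y$ with $(x,y)$ in its support, and a path $\varphi$ that is optimal for $c(x,y)$. Optimal paths are bounded in $H^1$. So $\varphi$ stays in a compact subset of $D$ up to a time $s>0$, locally uniformly in $x$. In $D$ we have $L(z,v)=\frac12|\sigma(z)^{-1}(v-b(z))|^2$. Hence
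\[
 \Psi_x(x')=I\big(t\mapsto\varphi_t+(1-t/s)^+(x'-x)\big)
\]
is $C^1$ near $x$, with locally uniform bounds. Any Kantorovich potential satisfies
\[
 f(x')-f(x)\le c(x',y)-c(x,y)\le\Psi_x(x')-\Psi_x(x).
\]
So $f$ is locally Lipschitz in $U$, and $\nabla f(x)=\nabla\Psi_x(x)$ almost everywhere. The right side does not depend on $f$. Thus $f$ is determined on $\overline U$ up to a constant. Equality on the support of the plan then determines $g$.
\end{proof}

\section{The local rate on faces and edges}\label{sec:edge}

Fix $x$ and drop it from the notation. For $K'\subseteq K$ and $v\in E$, let
\[
 L_{K'}(v)=\min_{\beta\in[0,\infty)^{K'}}\frac12\Big|\sigma^{-1}\Big(v-b-\sum_{i\in K'}\beta_i\gamma_i\Big)\Big|^2 .
\]
Thus $L_K$ is the least control energy with which some solution of the Skorokhod problem moves at velocity $v$. It is the rate produced by the contraction principle when there is a continuous Skorokhod map.

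\begin{theorem}\label{thm:edge}
We always have $L\ge L_K$ on $E$.
\begin{enumerate}
\item[(a)] If $|K|\le1$, or if $|K|=2$ and $\det M>0$, then $L=L_K$.
\item[(b)] If $K=\{1,2\}$ and $\det M\le0$, then $L$ is the convex envelope on $E$ of $\min(L_{\{1\}},L_{\{2\}})$.
\end{enumerate}
\end{theorem}

In case (b), the process can use the two faces in turn, but gains nothing from using them together. The theorem determines $I$ in all planar domains. It also does so in dimension three when $b=0$, since Brownian scaling and \eqref{eq:steer} then give $L=0$ at the vertices.

\begin{proof}
If $Z_0=0$ and $|Z_t-tv|<1$, then \eqref{eq:tan} gives $|W_t|\ge t\sqrt{2L_K(v)}-C$. Hence $L\ge L_K$.

(a) The case $K=\emptyset$ is a Gaussian computation. Otherwise take $\beta>0$ and $\theta=v-\sum_i\beta_i\gamma_i$. With drift $\theta$ in \eqref{eq:tan}, the process $(n_i\cdot Z)_{i\in K}$ has drift $-M\beta$. It is positive recurrent, by (F4) if $|K|=2$, so it is $o(t)$ in probability. As $M$ is invertible, it follows that $\Lambda_t/t\to\beta$, and then $Z_t/t\to v$, in probability. By Girsanov's theorem, for each $\delta>0$,
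\[
 \bQ_0(|Z_t-tv|<\delta t)\ge\exp\Big\{-\frac t2|\sigma^{-1}(\theta-b)|^2-o(t)\Big\}.
\]
Use \eqref{eq:steer} for a further time $\delta t$, and let $\delta\downarrow0$. We get $L(v)\le\frac12|\sigma^{-1}(\theta-b)|^2$. Now take the infimum over $\beta$.

(b) We first show that $L\le L_{\{1\}}$. Let $\alpha'_v$ be the analogue of $\alpha_v$ when the second constraint is deleted. The proofs of Lemma~\ref{lem:corrector} and of (a) give $-T^{-1}\log\alpha'_v(T)\to L_{\{1\}}(v)$. Fix $T\ge1$, and let $z_*$ satisfy $n_1\cdot z_*=0$. If $n_2\cdot z_*$ is large enough, the last part of Lemma~\ref{lem:blow} and the portmanteau theorem give
\[
 Q_T(z,z_*+B)\ge\tfrac12\alpha'_v(T)\qquad\text{for all }z\in(z_*+\overline B)\cap T_x .
\]
Iterate this bound, and use \eqref{eq:steer} to go from $0$ to $z_*+B$ and back to $B$. We obtain $L(v)\le-T^{-1}\log(\alpha'_v(T)/2)$, and so $L\le L_{\{1\}}$. In the same way $L\le L_{\{2\}}$. Being convex, $L$ is at most the convex envelope.

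For the converse, let $H(p)=p\cdot b+\frac12|\sigma^\top p|^2$. For $e\in E$, let
\[
 H_i(e)=\min\{H(p):p\in e+E^\perp,\ p\cdot\gamma_i\le0\}.
\]
This is a finite convex function. By convex duality, its conjugate on $E$ is $L_{\{i\}}$. The convex envelope is therefore the conjugate of $\max(H_1,H_2)$. So it suffices to prove, for each $e\in E$, that
\begin{equation}\label{eq:dual}
 L(v)\ge e\cdot v-h,\qquad h=\max(H_1(e),H_2(e)).
\end{equation}

Let $p$ and $q$ attain $H_1(e)$ and $H_2(e)$. If $p\cdot\gamma_2\le0$, let $V(z)=p\cdot z$. If instead $q\cdot\gamma_1\le0$, let $V(z)=q\cdot z$. In the remaining case, write $p-q=w_1n_1+w_2n_2$. Then $(p-q)\cdot\gamma_1<0<(p-q)\cdot\gamma_2$, that is,
\[
 w_1M_{11}+w_2M_{21}<0<w_1M_{12}+w_2M_{22}.
\]
A completely-$\calS$ matrix of order two with nonpositive determinant has positive entries. Eliminating $w_2$ gives $w_1\det M<0$, so $w_1>0>w_2$. Let $V(z)=\min(p\cdot z,q\cdot z)$. Then $V=p\cdot z$ near each point of the first face outside $E$, and $V=q\cdot z$ near each point of the second face outside $E$.

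In all three cases, $\nabla V\cdot\gamma_i\le0$ on the $i$th face outside $E$. By (F3), the pushing processes do not grow on $E$. Since $V$ is concave, the It\^o--Tanaka formula gives
\[
 V(Z_t)\le\int_0^t\vartheta_s\cdot(b\,ds+\sigma\,dW_s)\qquad\text{under }\bQ_0,
\]
for an adapted process $\vartheta$ with values in $\{p,q\}$. As $H(\vartheta_s)\le h$, we get $\bQ_0[e^{V(Z_t)}]\le e^{ht}$. The function $V$ is Lipschitz and $V(tv)=te\cdot v$, so Markov's inequality gives \eqref{eq:dual}.
\end{proof}

\subsection{An example in the cube}
Let $D=(0,1)^3$, $b=0$ and $\sigma=\mathrm{Id}$. Reflect in the direction $\gamma_1=(1,3,4)$ on $\{x_1=0\}$, in the direction $\gamma_2=(3,1,4)$ on $\{x_2=0\}$, and normally on the other four faces. Each matrix $M(x)$ is block triangular with completely-$\calS$ diagonal blocks, so Assumption~\ref{ass:data} holds. Let $x=(0,0,\frac12)$ and $y=x+he_3$, with $h>0$ small.

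The constant control $\frac h3(-1,-1,1)$, together with $\Lambda^1_t=\Lambda^2_t=ht/12$, solves the Skorokhod problem and moves $x$ to $y$ along the edge. Its energy is $h^2/6$. We claim that nevertheless
\[
 c(x,y)=\frac5{26}h^2>\frac16h^2 .
\]

On the edge, $\det M=-8$. By symmetry and Theorem~\ref{thm:edge}(b), $L(x,e_3)=L_{\{1\}}(e_3)=\frac5{26}$. The straight path thus gives the upper bound.

For the lower bound, let $p=\frac1{13}(-2,-6,5)$, $q=\frac1{13}(-6,-2,5)$ and $V(z)=\min(p\cdot z,q\cdot z)$. Then $p\cdot\gamma_1=q\cdot\gamma_2=0$ and $|p|^2=|q|^2=\frac5{13}$. Along a path that avoids the other four faces, Theorem~\ref{thm:edge} gives
\[
 \frac d{dt}V(\varphi_t)\le|p|\sqrt{2L(\varphi_t,\dot\varphi_t)}\qquad\text{almost everywhere}.
\]
Since $V(y)-V(x)=\frac5{13}h$, the Cauchy--Schwarz inequality yields $I(\varphi)\ge\frac5{26}h^2$. Here $L$ is $2$-homogeneous in $v$, so \eqref{eq:growth} gives $L\ge|v|^2/C$. A path that reaches one of the other faces therefore costs at least a fixed constant, and the claim follows.

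\section{Discussion and future work}

The uniform convergence criterion of \cite{NN} holds for all the reflected diffusions considered here, and the static LDP extends to path space. The limiting transport problem depends only on the domain and the coefficients, whichever strong Markov solutions are used. The example shows that it cannot in general be read off from the Skorokhod problem, because some solutions of that problem use a simultaneous push from two faces that the diffusion cannot reproduce at the same cost.

Some questions remain. Where three or more faces meet, \eqref{eq:L} defines $L$, but we have no closed formula. Our domains have finitely many transversal $C^2$ faces. For normal reflection, \cite{NN} covers all bounded convex domains, and it would be interesting to know for which oblique fields the limit cost exists in that generality. Finally, the Harnack inequality uses continuous paths and nondegenerate noise, so references with jumps or degenerate diffusion matrices need other arguments.

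\end{document}
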